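# Error Estimation for Constrained and Regularized Least-Squares Sketches via an Exact Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a least-squares (LS) problem has a convex constraint or penalty, a sketch with far fewer rows than unknowns can give an accurate solution. However, the number of rows required depends on the geometry at the exact solution, which the user does not know. Existing a posteriori guarantees for sketching do not cover this setting, and we show that resampling the rows of the sketch can have coverage tending to zero. We propose error estimates that are computed from the sketched problem alone. For Gaussian sketches, they are valid for every input, every convex constraint or penalty, and every sketch size, with explicit constants and no dependence on the dimensions of the input. They apply to both the classic sketch and the iterative Hessian sketch, and their leading constants are optimal. The proofs rest on an exact formula for the distribution of a sketched solution. This formula shows that the solution's law is at most an explicit constant times the law of the solution to Gordon's auxiliary problem, on every Borel set.

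## 1 Introduction

Sketching is especially effective when the solution of an LS problem has structure. Pilanci and Wainwright (2015, 2016) showed that under a convex constraint, the sketch size only needs to scale with the squared Gaussian width of a tangent cone, which may be much smaller than the number of unknowns. The difficulty is that this cone is located at the exact solution. A user cannot evaluate the bound, and so cannot tell whether a given sketch was large enough.

For unconstrained problems, Lopes, Wang and Mahoney (2018) proposed to estimate the error *a posteriori*, by resampling the rows of the sketch. Their guarantee holds as the sketch size diverges with the dimension fixed, and it is based on linearizing the solution map. Constraints remove the basis for this argument. The solution map is not smooth, the dimension may exceed the sketch size, and the error may consist mostly of a bias that resampling does not detect.

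The purpose of this paper is to show that a posteriori error estimation is nevertheless possible for all convex constraints and penalties. Two numbers suffice: the norm of the sketched residual, and the degrees of freedom of the sketched fit. For the Lasso, the second is the number of non-zero coefficients.

### 1.1 Setup and Background

Let $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$ be deterministic, and let $R:\mathbb R^d\to(-\infty,\infty]$ be convex. The exact solution is
$$x_{\rm opt}\in\operatorname*{argmin}_x F(x),\qquad F(x):=\tfrac12\|Ax-b\|^2+R(x).\tag{1}$$
We call the problem *constrained* if $R$ is zero on a closed convex set $\mathcal C$ and infinite elsewhere. Given a sketching matrix $S\in\mathbb R^{m\times n}$, put $\tilde A=SA$ and $\tilde b=Sb$.

**Classic Sketch (CS).** This algorithm returns
$$\tilde x\in\operatorname*{argmin}_x\Big\{\tfrac12\|\tilde Ax-\tilde b\|^2+R(x)\Big\}.\tag{2}$$

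**Iterative Hessian Sketch (IHS).** With a fresh sketch $\tilde A_t=S_tA$ and the gradient $g_{t-1}=A^\top(A\hat x_{t-1}-b)$, the update is
$$\hat x_t\in\operatorname*{argmin}_x\Big\{\tfrac12\|\tilde A_t(x-\hat x_{t-1})\|^2+\langle g_{t-1},x\rangle+R(x)\Big\}.\tag{3}$$

### 1.2 Problem Formulation

Given $\alpha\in(0,1)$, we seek numbers $\tilde\varepsilon(\alpha)$ and $\tilde\Delta(\alpha)$ such that
$$\|A(\tilde x-x_{\rm opt})\|\le\tilde\varepsilon(\alpha)\qquad\text{and}\qquad F(\tilde x)-F(x_{\rm opt})\le\tilde\Delta(\alpha)\tag{4}$$
hold with probability at least $1-\alpha$, and likewise for $\hat x_t$. The estimates should not require further access to $A$ or $b$, and they should remain informative when $m\ll d$.

### 1.3 Main Contributions

Theorem 1 solves this problem in finite samples, without sparsity, smoothness or strong convexity. For constrained CS, it says roughly that the error is no larger than in an unconstrained problem whose dimension is the *observed* degrees of freedom.

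Theorem 2 is the underlying distributional result. It shows that a sketched solution exactly solves a problem driven by one random vector, whose density is at most a constant times the standard Gaussian density.

Theorem 3 shows that the observed degrees of freedom are essentially no larger than the unknown complexity in the a priori theory. It also gives a valid rule for extrapolating from a pilot sketch. Section 4 shows that the leading constants and the extrapolation rate are sharp.

### 1.4 Related work

Inference for unconstrained sketched LS has been developed by Ahfock, Astle and Richardson (2021) and by Wang, Zhang and Dobriban (2024), among others. Narahara, Kawashima and Kanamori (2026) extend the row bootstrap to ridge regression in fixed dimension. The inconsistency of the bootstrap at a boundary is classical (Andrews, 2000).

A Gaussian sketch turns (1) into a regression with Gaussian design, and the closest results come from that literature. Bayati, Erdogdu and Montanari (2013) and Bellec (2023) use degrees of freedom to estimate out-of-sample error, which corresponds here to $\|A\tilde x-b\|$. Bellec and Zhang (2023) prove normal approximations for linear functionals of debiased estimators. These guarantees assume $d=O(m)$, together with conditions such as strong convexity or sparsity. Our bound (9) extends the out-of-sample estimate to all convex $R$ and all $d$. That estimate has relative error of order $m^{-1/2}$, so it cannot by itself resolve an optimality gap of order $\mathrm{df}/m$.

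Certifying a solution through its observed complexity also appears in scenario optimization (Campi and Garatti, 2018) and shape-restricted regression (Bellec, 2021). Local Rademacher complexities give data-dependent excess risk bounds up to constant factors (Koltchinskii, 2006).

The auxiliary problem in Theorem 2 comes from Gordon (1988) and the convex Gaussian min-max theorem (Stojnic, 2013; Thrampoulidis, Oymak and Hassibi, 2015). That theorem compares optimal *values*. To learn about solutions, one must show that excluding a set raises the value appreciably, as Miolane and Montanari (2021) and Celentano, Montanari and Wei (2023) do for the Lasso. Theorem 2 compares the laws of the solutions directly, and we are not aware of an earlier result of this kind. Its proof uses a Kac–Rice formula, a tool that Asgari, Montanari and Saeed (2025) apply asymptotically to empirical risk minimization. It is also related in spirit to the exact formulas of conic integral geometry (Amelunxen, Lotz, McCoy and Tropp, 2014).

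**Notation.** The Euclidean norm is $\|\cdot\|$, and $\bar u=u/\|u\|$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, with density $\varphi$. We use three residuals, of which only the last is observed:
$$v=Ax_{\rm opt}-b,\qquad \tilde u=A\tilde x-b,\qquad \tilde r=S\tilde u.$$
Let $\mathcal E$ be the event that (2) has a solution and $\tilde r\ne0$. On $\mathcal E$, define
$$p=\frac{\|\tilde r\|}{\|\tilde u\|},\qquad h=\sqrt m\,\Big(\frac{S^\top\tilde r}{\|\tilde r\|}-\frac{\tilde u}{\|\tilde u\|}\Big).\tag{5}$$

## 2 Method

### 2.1 Error Estimation for CS

For $\xi\in\mathbb R^m$, let $y(\xi)$ be the fitted vector $\tilde Ax$ obtained from (2) when $\tilde b$ is replaced by $\tilde b+\xi$. If the infimum is not attained, take the limit along a minimizing sequence. Lemma 3 shows that, almost surely on $\mathcal E$, the map $y$ has a derivative $J$ at $0$, with $0\preceq J\preceq I$. The *degrees of freedom* are
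$$\mathrm{df}:=\operatorname{tr}J.$$
If $R$ is polyhedral and $A$ has rank $d$, then $\mathrm{df}$ is the dimension of the face on which $\tilde x$ lies.

> **Algorithm 1 (Error estimate for CS).**
>
> **Input:** $\alpha$, $m$, $\|\tilde r\|$, and a number $k\ge\mathrm{df}$.
>
> 1. Put $\kappa=1-\frac{k+1}{m}$, $\ \ell=\log\frac{\sqrt8}{\alpha\sqrt\kappa}$, $\ \tau=\sqrt{2\ell/m}$, $\ p_-=\kappa-\tau$, and $p_+=1+\tau+\tau^2$. If $\mathcal E$ fails, or $\kappa\le0$, or $p_-\le0$, return $\infty$.
> 2. Let $s$ be the largest of $\frac12,\frac14,\frac18,\dots$ that is at most $\sqrt{2\ell/(k+1)}$, and put
> $$\delta=\frac{(k+1)\log\frac1{1-s}+\log\frac1s+\ell}{ms},\qquad \beta=\frac{1+(1-s)p_-}{2}.$$
>
> **Return:**
> $$\tilde\varepsilon(\alpha)=\|\tilde r\|\Big(\sqrt{\frac{\delta}{\beta p_-}}+\frac1\beta\max_{\pm}\Big|\frac1{p_\pm}-p_\pm-\delta\Big|\Big),\qquad \tilde\Delta(\alpha)=\frac{\|\tilde r\|^2}{2}\max_\pm\Big\{\frac1{p_\pm^{2}}+(p_\pm+\delta)^2-2\Big\}.$$
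> For a constrained problem, also return
> $$\tilde\varepsilon_{\mathcal C}(\alpha)=\frac{\|\tilde r\|}{p_-}\sqrt{\frac{\delta}{1-s}},\qquad \tilde\varrho(\alpha)=1+\frac{\delta}{p_-}.$$

To read these formulas, fix $\alpha$ and let $k\to\infty$ with $k/m$ bounded away from 1. Then $s\to0$ and $\delta\sim k/m$, so that
$$\tilde\varepsilon_{\mathcal C}(\alpha)\sim\frac{\sqrt{k/m}}{1-k/m}\,\|\tilde r\|,\qquad \tilde\varrho(\alpha)-1\sim\frac{k}{m-k}.\tag{6}$$
If also $k/m\to0$, then $\tilde\varepsilon(\alpha)\sim\sqrt{k/m}\,\|\tilde r\|$ and $\tilde\Delta(\alpha)\sim(k/m)\|\tilde r\|^2$.

**Heuristic interpretation of Algorithm 1.** Comparing gradients at $\tilde x$ shows that it exactly minimizes
$$\frac p2\Big\|Ax-b+\frac{\|\tilde u\|}{\sqrt m}h\Big\|^2+R(x).\tag{7}$$
Thus, sketching adds noise to $b$ and rescales the loss. If $\tilde u$ were independent of $S$, then $h$ would be standard Gaussian except in one direction. Theorem 2 says that $h$ still behaves in this way, although $\tilde u$ was optimized using $S$. Stein's identity then suggests that $\mathrm{df}$ measures the inner product between the noise and the error, and convexity bounds the error in terms of that inner product.

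### 2.2 Error Estimation for IHS

The update (3) is an instance of (2), with right-hand side $A\hat x_{t-1}$ and penalty $R+\langle g_{t-1},\cdot\rangle$. The corresponding unsketched objective differs from $F$ by a constant, so only the last iteration is needed.

> **Algorithm 2 (Error estimate for IHS).** Apply Algorithm 1 to this instance, for which $\tilde r=\tilde A_t(\hat x_t-\hat x_{t-1})$. **Return** its first two outputs as $\hat\varepsilon_t(\alpha)$ and $\hat\Delta_t(\alpha)$.

### 2.3 Computational Cost

The only non-trivial step is to obtain $k$, and its cost does not depend on $n$. When there is no formula for $\mathrm{df}$, one can use a perturbation bootstrap, as in Ye (1998). Draw $\xi_1,\dots,\xi_B\sim N(0,I_m)$, compute the directional derivatives $J\xi_l$, and let $T$ be the average of $\langle\xi_l,J\xi_l\rangle$. Since $\operatorname{tr}J^2\le\mathrm{df}$, Lemma 1 of Laurent and Massart (2000) gives $T\ge\mathrm{df}-2\sqrt{z\,\mathrm{df}/B}$ with probability at least $1-e^{-z}$. Hence the choice
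$$k=\big(\sqrt{T+z/B}+\sqrt{z/B}\big)^2$$
adds at most $e^{-z}$ to the failure probability. This holds even for $B=1$.

### 2.4 Extrapolating with respect to $m$ for CS

Without constraints, the excess residual decays like $1/m$. This scaling is unsafe under constraints, but a slower one is valid. Let $\delta_0$ and $s_0$ be computed by Algorithm 1 from a pilot sketch with $m_0$ rows. For $m>m_0$, put $L=\log(2\sqrt{\pi m}/\alpha)$ and
$$\tilde\gamma_m=\bigg(\sqrt{\frac{\delta_0}{1-s_0}\cdot\frac{\sqrt{m_0}}{\sqrt m-\sqrt{m_0}}}+\frac{\sqrt{24L}}{\sqrt m-\sqrt{m_0}}\bigg)^2.\tag{8}$$
Set $\tilde\gamma_m=\infty$ if the pilot returns $\infty$. This quantity bounds the relative excess residual that a sketch with $m$ rows will have.

## 3 Main Results

**Assumption 1.** *The function $R$ is closed, proper and convex, and (1) has a solution.*

**Assumption 2.** *The entries of $S$ are i.i.d. $N(0,1/m)$, with $m\ge2$. For IHS, the matrices $S_1,\dots,S_t$ are independent copies of $S$.*

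Both assumptions are in force throughout. There is no condition relating $m$, $d$ and $n$.

**Theorem 1.** *With probability at least $1-\alpha$, the following statements hold for every $k\ge\mathrm{df}$ at which Algorithm 1 has finite output.*

*(a) Both bounds in (4) hold, and*
$$\bigg|\frac{\|\tilde r\|}{\|A\tilde x-b\|}-\Big(1-\frac{\mathrm{df}}m\Big)\bigg|\le\tau+\tau^2+\frac1m.\tag{9}$$

*(b) If the problem is constrained, then*
$$\|A(\tilde x-x_{\rm opt})\|\le\tilde\varepsilon_{\mathcal C}(\alpha)\qquad\text{and}\qquad\|A\tilde x-b\|\le\tilde\varrho(\alpha)\,\|Ax_{\rm opt}-b\|.$$

*Likewise, for each $t$, the bounds $\|A(\hat x_t-x_{\rm opt})\|\le\hat\varepsilon_t(\alpha)$ and $F(\hat x_t)-F(x_{\rm opt})\le\hat\Delta_t(\alpha)$ hold with probability at least $1-\alpha$.*

The next result makes the interpretation (7) precise.

**Theorem 2.** *For every Borel set $\mathcal H\subset\mathbb R^n$ and every fixed $k\in[0,m-1)$,*
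$$\mathbb P\big(\mathcal E,\ \mathrm{df}\le k,\ h\in\mathcal H\big)\le C_k\,\gamma_n(\mathcal H),\qquad C_k:=\sqrt{\frac{2m}{m-1-k}}.\tag{10}$$
*Without the restriction on $\mathrm{df}$, the bound holds with the constant $2\sqrt{\pi m}$. Furthermore, on $\mathcal E$ the vector $\tilde x$ minimizes*
$$\tfrac12\Big(\|Ax-b\|+\tfrac1{\sqrt m}\langle h,Ax-b\rangle\Big)_+^2+R(x).\tag{11}$$

**Remarks.** With $h\sim\gamma_n$, the objective (11) is Gordon's auxiliary problem. Suppose that all of its minimizers have some property with probability $1-\eta$. Then the probability that $\mathcal E$ holds, $\mathrm{df}\le k$, and $\tilde x$ lacks the property is at most $C_k\eta$. The property may be an error bound in any norm, a sign pattern, or a statement about one coordinate. No continuity or stability is needed.

Theorem 2 also gives a *backward* error estimate in any norm $\|\cdot\|_\circ$. By (7), $\tilde x$ minimizes $\frac p2\|Ax-b\|^2+\langle z,x\rangle+R(x)$ with $z=\|\tilde r\|A^\top h/\sqrt m$. The rows $\tilde a_i$ of $\tilde A$ are i.i.d. $N(0,A^\top A/m)$. Comparing both $\|z\|_\circ/\|\tilde r\|$ and $\max_i\|\tilde a_i\|_\circ$ with the $(1-\frac{\log m}m)$-quantile of $\|\tilde a_1\|_\circ$ gives
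$$\mathbb P\Big(\mathcal E,\ \mathrm{df}\le k,\ \|z\|_\circ>\|\tilde r\|\max_i\|\tilde a_i\|_\circ\Big)\le\frac{C_k\log m+1}{m}.$$

For the last result, consider a constrained problem with $v\ne0$, and let $K=A\mathcal C-b$. Let $\vartheta>0$ be any number such that, for $\xi\sim\gamma_n$,
$$\mathbb E\sup\big\{\langle\xi,v-u\rangle:\ u\in K,\ \|u-v\|\le\vartheta\|v\|\big\}\le\vartheta^2\sqrt m\,\|v\|.\tag{12}$$

**Theorem 3.** *Let $L=\log(2\sqrt{\pi m}/\alpha)$.*

*(a) There is an absolute constant $C$ such that for every $\eta\in(0,1]$,*
$$\mathbb P\big(\mathcal E,\ \mathrm{df}>(1+\eta)\,m\vartheta^2+C\eta^{-2}L\big)\le3\alpha.$$

*(b) If a Gaussian pilot sketch has $m_0<m$ rows, then*
$$\mathbb P\big(\mathcal E,\ \tilde\gamma_m<1,\ \|A\tilde x-b\|>(1+\tilde\gamma_m)\|Ax_{\rm opt}-b\|\big)\le3\alpha.$$
*The pilot sketch may be independent of $S$, or obtained by rescaling some of its rows.*

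**Remarks.** If $\mathbb W$ is the Gaussian width of the unit ball of the tangent cone of $K$ at $v$, then (12) holds whenever $m\vartheta^2\ge\mathbb W^2$. So $\mathrm{df}$ is at most $(1+\eta)\mathbb W^2$, apart from a logarithmic term. Since (12) is localized, part (a) can remain informative when the tangent cone is the whole column space of $A$.

## 4 Examples

The following examples establish sharpness. Limits are in probability as $m\to\infty$, with $\alpha$ fixed and $k=\mathrm{df}$.

### 4.1 Unconstrained problems

Let $R=0$, let $A$ have rank $d$, and let $v\ne0$. Suppose $d\to\infty$ with $d/m$ bounded away from 1. Then $\mathrm{df}=d$, and normal linear model theory gives
$$\frac{\|A(\tilde x-x_{\rm opt})\|^2}{\|v\|^2}\overset{d}{=}\frac{\chi^2_d}{\chi^2_{m-d+1}},\qquad\frac{\|\tilde r\|^2}{\|v\|^2}\overset d=\frac{\chi^2_{m-d}}m.$$
By (6), the ratio of $\tilde\varepsilon_{\mathcal C}(\alpha)$ to the actual error tends to 1. The same holds for $\tilde\varepsilon(\alpha)$ if $d/m\to0$. Hence, in this case, validity over all convex sets costs nothing to first order.

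### 4.2 A problem where resampling fails

Fix $0<\lambda<\mu<1/2$. For $x=(z,x')\in\mathbb R\times\mathbb R^{m^2}$, let
$$Ax-b=(1+\lambda z,\ x'),\qquad\mathcal C=\{0\le z\le1,\ \|x'\|\le\mu z/\sqrt m\}.$$
Then $x_{\rm opt}=0$. Write $S=(s_1,S')$. We have $\|s_1\|\to1$, and all singular values of $S'/\sqrt m$ tend to 1.

Let $M$ be either the identity or the diagonal matrix of multiplicities of a bootstrap resample. Consider minimizing $r^\top Mr/2$ over $\mathcal C$, where $r=(1+\lambda z)s_1+S'x'$. On the sampled coordinates, $s_1$ has limiting norm at least $\sqrt{1-1/e}$, whereas $\|S'x'\|\le\mu+o(1)$. So, with probability tending to 1, $Mr\ne0$ throughout $\mathcal C$.

At any point with $z<1$, there is then a feasible direction $(1,x'')$ with $S'x''=-\frac{\lambda+\mu}2Mr/\|Mr\|$. The derivative of the objective in that direction is at most $(\lambda\|s_1\|-\frac{\lambda+\mu}2)\|Mr\|<0$. Therefore $z=1$, both for $\tilde x$ and for a bootstrap solution $\tilde x^*$. This has three consequences.

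1. **The row bootstrap has coverage tending to zero.** Indeed, $\|A(\tilde x^*-\tilde x)\|\le2\mu/\sqrt m$, while $\|A(\tilde x-x_{\rm opt})\|\ge\lambda$.

2. **The factor $\tilde\varrho(\alpha)$ is sharp.** Here $\|\tilde u\|/\|v\|\to1+\lambda$ and $\|\tilde r\|\to1+\lambda-\mu$. Proposition 1 below, with $t=1$ and $f=1$, then gives $\mathrm{df}/m\to\mu/(1+\lambda)$. Hence $\tilde\varrho(\alpha)\to(1+\lambda)/(1+\lambda-\mu)$, which matches the true ratio as $\lambda\uparrow\mu$. In the same limit, $\tilde\Delta(\alpha)$ matches the true gap.

3. **The rate in (8) is sharp.** Take $m_0=m/N$, with $N>1$ fixed and $\mu\sqrt N<1/2$. For the pilot sketch, the same calculation applies with $\mu\sqrt N$ in place of $\mu$. So $\tilde\gamma_m\to\mu\sqrt N/((1+\lambda)(\sqrt N-1))$, while the actual excess tends to $\lambda$. The ratio is arbitrarily close to 1 when $N$ is large and $\lambda/\mu$ is near 1. Extrapolating at the rate $1/m$ would underestimate the excess by a factor of about $\sqrt N$.

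## 5 Conclusion

A Gaussian sketch contains enough information to certify its own solution, under any convex constraint or penalty and in any dimension. The reason is that the law of the solution is an explicit reweighting of the law in Gordon's auxiliary problem.

The results have three limitations. First, they require a Gaussian sketch, which costs $O(m\cdot\mathrm{nnz}(A))$ to form. If a fast embedding is applied first, they certify only the Gaussian stage. Second, the forward estimates concern the prediction norm and the objective, with arbitrary norms handled only through Theorem 2. Third, the estimates are upper bounds, and can be conservative on particular inputs.

## Outline of Appendices

Appendix A.1 deduces Theorems 1 and 2 from one inequality, which is proved in Appendix A.2. Appendix B proves Theorem 3.

## A Proof of Theorems 1 and 2

### A.1 High-level proof

On $\mathcal E$, let $\theta=\tilde r/\|\tilde r\|$, and define
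$$\mathrm{df}_\perp=\mathrm{df}-\theta^\top J\theta,\qquad\kappa_0=\frac{m-1-\mathrm{df}_\perp}m,\qquad W=\max\Big\{\sqrt{\frac{\kappa_0}2},\ \frac1{2\sqrt{\pi m}}\Big\}.$$
Since $0\preceq J\preceq I$, we have $\mathrm{df}-1\le\mathrm{df}_\perp\le\mathrm{df}$ and $0\le\kappa_0<1$. Also put
$$\mathrm{dev}=p-\kappa_0+\kappa_0\log\frac{\kappa_0}p\ \ge\ \frac{(p-\kappa_0)^2}{2\max(p,\kappa_0)}.\tag{13}$$

**Proposition 1.** *For every $t>0$ and every measurable $f\ge0$ on $\mathbb R^n$,*
$$\mathbb E\Big[1_{\mathcal E}\,W\,t^{\mathrm{df}_\perp}\exp\Big\{m\Big(\mathrm{dev}+(t-1)p+\frac{1-t^2}2\Big)\Big\}\,f\Big(h+(1-t)\sqrt m\frac{\tilde u}{\|\tilde u\|}\Big)\Big]\le\int f\,d\gamma_n.$$

**Proof of Theorem 2.** Take $t=1$ and $f=1_{\mathcal H}$, and use $\mathrm{dev}\ge0$. We have $W\ge1/C_k$ when $\mathrm{df}\le k$, and $W\ge1/(2\sqrt{\pi m})$ always. This gives both probability bounds. The first term of (11) is convex, and by (5), its gradient at $\tilde x$ is $A^\top S^\top\tilde r$. This is also the gradient of the first term of (2), so $\tilde x$ minimizes (11). $\square$

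**Proof of Theorem 1.** If $v=0$, then $x_{\rm opt}$ solves (2) with zero residual, and $\mathcal E$ is empty. So assume $v\ne0$, and define
$$a=\frac{\|v\|}{\|\tilde u\|},\qquad c=\frac{\langle\tilde u,\bar v\rangle}{\|\tilde u\|},\qquad\omega=\frac{\langle S^\top\tilde r,\bar v\rangle}{\|\tilde r\|},\qquad \mathsf e=\frac{\|\tilde u-v\|}{\|\tilde u\|},\qquad X=\omega-p+1-c.$$

*Step 1: an event of probability $1-\alpha$.* For $s<1$, apply Proposition 1 with $t=1-s$ and $f(z)=\exp(s\sqrt m\langle z,\bar v\rangle-ms^2/2)$. The value of $\log f$ there is $m[s(\omega-tc)-s^2/2]$. Collecting terms gives
$$\mathbb E[Y_s]\le1,\qquad Y_s:=1_{\mathcal E}\,W(1-s)^{\mathrm{df}_\perp}\exp\big\{m\,\mathrm{dev}+ms\big(X-s(1-c)\big)\big\}.\tag{14}$$
By Markov's inequality, with probability at least $1-\alpha$,
$$\tfrac12Y_0+\sum_{s\in\{1/2,1/4,\dots\}}\tfrac s2\,Y_s\le1/\alpha.$$
We work on this event, and fix any $k\ge\mathrm{df}$ with finite output. Then $\kappa\le\kappa_0$, and so $W\ge\sqrt{\kappa/2}$.

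The bound on $Y_0$ gives $\mathrm{dev}\le\ell/m=\tau^2/2$. By (13), it follows that $-\tau\le p-\kappa_0\le\tau+\tau^2$. This proves (9), and shows that $p\in[p_-,p_+]$. The bound on $Y_s$, for the value $s$ chosen by the algorithm, gives $X\le\delta+s(1-c)$. Equivalently,
$$\omega\le p+\delta-(1-s)(1-c).\tag{15}$$

*Step 2: general $R$.* Let $\Gamma=(F(\tilde x)-F(x_{\rm opt}))/\|\tilde u\|^2$. The inclusion $-A^\top S^\top\tilde r\in\partial R(\tilde x)$ gives $R(\tilde x)-R(x_{\rm opt})\le\langle S^\top\tilde r,v-\tilde u\rangle$. The inclusion $-A^\top v\in\partial R(x_{\rm opt})$ gives $\Gamma\ge\mathsf e^2/2$. Therefore
$$\tfrac12\mathsf e^2\le\Gamma\le\tfrac12(1-a^2)+p(a\omega-p).\tag{16}$$
Using $\omega\le p+\delta$ and maximizing over $a$, we obtain $2\Gamma\le1+p^2(p+\delta)^2-2p^2$. Since $\|\tilde u\|=\|\tilde r\|/p$,
$$F(\tilde x)-F(x_{\rm opt})\le\tfrac12\|\tilde r\|^2\big(p^{-2}+(p+\delta)^2-2\big).$$
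The right side is convex in $p$, so it is at most $\tilde\Delta(\alpha)$.

Next, write $\mathsf e^2=(1-a)^2+2a(1-c)$. Substituting (15) into (16) and rearranging gives
$$(1-a)^2+\frac{1+(1-s)p}2\cdot2a(1-c)\le p\delta+(1-a)(1-p^2-p\delta).$$
The left side is at least $\beta\mathsf e^2$, and $|1-a|\le\mathsf e$. Solving the resulting quadratic inequality yields
$$\mathsf e\le\sqrt{p\delta/\beta}+|1-p^2-p\delta|/\beta.$$
Multiply by $\|\tilde r\|/p$. Since $1/p-p-\delta$ is monotone in $p$, we get $\|\tilde u-v\|\le\tilde\varepsilon(\alpha)$.

*Step 3: constraints.* Here the optimality conditions give $\langle S^\top\tilde r,v-\tilde u\rangle\ge0$ and $\langle v,\tilde u-v\rangle\ge0$. That is,
$$a\omega\ge p,\qquad0<a\le c\le1,\qquad\text{and hence}\qquad\mathsf e^2=1-2ac+a^2\le1-ac.\tag{17}$$
By (15), $1/a\le\omega/p\le1+\delta/p\le\tilde\varrho(\alpha)$.

Multiplying (15) by $a$ and using $a\omega\ge p$, we also obtain
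$$(1-s)(1-ac)\le(1-a)(1-s-p)+a\delta.$$
The definition of $\delta$ gives $\delta+s\ge1-\kappa+\frac{\ell}{ms}+s\ge1-\kappa+\tau\ge1-p$. So the right side above is at most $\delta$, and
$$\mathsf e^2\le1-ac\le\frac\delta{1-s}.\tag{18}$$
This proves (b).

*Step 4: IHS.* Condition on $S_1,\dots,S_{t-1}$, and apply (a) to the instance described in Section 2.2. $\square$

### A.2 Lemmas supporting the proof of Proposition 1

We compute the density of the sketched solution, and then the density of the solution to the auxiliary problem. Both turn out to be linear combinations of the same coefficients $\mathsf a_j$, which contain all of the dependence on the curvature of $R$.

**Reduction.** Put $G=\sqrt m\,S$, and let $\Phi$ be the closure of the convex function $u\mapsto\inf\{mR(x):Ax-b=u\}$. The optimality condition for $x_{\rm opt}$ gives this function an affine minorant, so $\Phi$ is proper. In the same way, the optimality condition for $\tilde x$ shows that $-G^\top G\tilde u\in\partial\Phi(\tilde u)$. Thus $\tilde u$ minimizes
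$$\tfrac12\|Gu\|^2+\Phi(u).\tag{19}$$
It suffices to prove the proposition with $\mathcal E$ enlarged to the event that (19) has a minimizer with $Gu\ne0$. We use $\mathcal E$ in this sense for the rest of the subsection.

**Remarks on notation.** For $\zeta\in\mathbb R^n$, let $u=\operatorname{prox}_\Phi(\zeta)$ and $\nu=u-\zeta$. We use the following standard facts (Rockafellar and Wets, 1998, Chapters 12–13). The map $\zeta\mapsto(u,-\nu)$ is a Lipschitz bijection onto the graph of $\partial\Phi$. At almost every $\zeta$, the map $u$ has a symmetric derivative $D$, with $0\preceq D\preceq I$.

On the open set $\mathcal Z=\{\zeta:\langle\nu,u\rangle>0\}$, define
$$w=\frac{\nu}{\sqrt{\langle\nu,u\rangle}},\qquad\rho=\langle w,\bar u\rangle,\qquad P=I-\bar u\bar u^\top,\qquad N=\langle w,u\rangle I+wu^\top.$$
Then $\nu=\langle w,u\rangle w$. The matrix $N$ is the derivative of this expression in $w$, and $\det N=2\langle w,u\rangle^n>0$. For $Q\succeq0$, put
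$$\mathsf d_\zeta(Q)=\det\big(I-D+(ww^\top+Q)D\big)=\det\big(I-D+D^{1/2}(ww^\top+Q)D^{1/2}\big)\ge0.$$

The minimizers of (19) with $Gu\ne0$ correspond to the zeros in $\mathcal Z$ of
$$\Psi_G(\zeta)=G^\top Gu-\nu.$$
At such a zero, with $\theta=Gu/\|Gu\|$, we have
$$w=G^\top\theta,\qquad\rho=\sqrt m\,p,\qquad h=w-\sqrt m\,\bar u.$$
Also, $G^\top G=ww^\top+Q_G$, where $Q_G:=G^\top(I-\theta\theta^\top)G$, so $\det\Psi_G'(\zeta)=\mathsf d_\zeta(Q_G)$. Call a zero *regular* if $D$ exists there and this determinant is non-zero.

Lastly, let $Z$ be an $(m-1)\times n$ standard Gaussian matrix, and put $c_m=\sqrt{2\pi}\,2^{1-m/2}/\Gamma(m/2)$.

**Lemma 1.** *Almost surely on $\mathcal E$, the map $\Psi_G$ has a unique zero $\tilde\zeta$, and it is regular. For every measurable $f\ge0$,*
$$\mathbb E\big[1_{\mathcal E}f(\tilde\zeta,Q_G)\big]=\int_{\mathcal Z}\mathbb E\big[f(\zeta,PZ^\top ZP)\,\mathsf d_\zeta(PZ^\top ZP)\big]\,\frac{c_m\rho^{m-1}\varphi(w)}{\det N}\,d\zeta.$$

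*Proof.* First fix $u\ne0$, and let $\theta=Gu/\|Gu\|$ and $w=G^\top\theta$. The vector $G\bar u$ and the matrix $GP$ are independent. It follows that the following three objects are independent:

- the scalar $\rho=\|G\bar u\|$, which has the $\chi_m$ distribution;
- the vector $Pw$, which is standard Gaussian on $u^\perp$;
- the matrix $Q_G$, which is distributed as $PZ^\top ZP$.

So $w$ has density $c_m\rho^{m-1}\varphi(w)$ on $\{\rho>0\}$. The vector $G^\top Gu=\langle w,u\rangle w$ therefore has density $c_m\rho^{m-1}\varphi(w)/\det N$, and it is independent of $Q_G$.

Next, the derivative of $G\mapsto G^\top Gu$ in the direction $\theta z^\top$ is $Nz$, so this map is a submersion wherever $Gu\ne0$. Near any such pair $(G,u)$, choose $mn-n$ linear coordinates $\eta$ of $G$ so that $G=\mathcal G(G^\top Gu,\eta,u)$, where $\mathcal G$ is smooth and is a diffeomorphism in its first two arguments. Differentiating this identity in $u$ gives $\partial_u\mathcal G=-\partial_\nu\mathcal G\,G^\top G$.

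In such a chart, the pairs $(\zeta,G)$ with $\Psi_G(\zeta)=0$ are parametrized by
$$(\zeta,\eta)\longmapsto G=\mathcal G\big(\nu(\zeta),\eta,u(\zeta)\big).$$
This is a locally Lipschitz map from an open subset of $\mathbb R^{mn}$ to $\mathbb R^{mn}$. Its derivative in $\zeta$ is $-\partial_\nu\mathcal G\,\Psi_G'(\zeta)$, so its Jacobian is $\mathsf d_\zeta(Q_G)\,|\det\partial_{(\nu,\eta)}\mathcal G|$.

We apply the area formula for Lipschitz maps (Evans and Gariepy, 2015, Section 3.3), using countably many charts. The points where $D$ fails to exist, or where the Jacobian vanishes, have a null image. So almost surely every zero in $\mathcal Z$ is regular. A regular zero is isolated. Since the minimizers of (19) form a convex set, and $\zeta=u-G^\top Gu$ is continuous in $u$, an isolated zero is the only one.

The area formula also expresses the contribution of a chart to the expectation as
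$$\int\!\!\int f(\zeta,Q_G)\,\mathsf d_\zeta(Q_G)\,\varphi_{mn}(G)\,|\det\partial_{(\nu,\eta)}\mathcal G|\,d\eta\,d\zeta,$$
where $\varphi_{mn}$ is the density of $G$. For fixed $u$, the measures $\varphi_{mn}|\det\partial_{(\nu,\eta)}\mathcal G|\,d\eta$ disintegrate the law of $G$ over the values $\nu$ of $G^\top Gu$. The first paragraph describes the same disintegration, with $\theta$ uniform on the sphere. Both versions are continuous in $\nu$ when tested against continuous functions of compact support, so they agree at every $\nu$ with $\langle\nu,u\rangle>0$. A partition of unity completes the proof. $\square$

**Lemma 2.** *Write $\mathsf d_\zeta(xP)=\sum_j\mathsf a_jx^j$ and $\mathsf d_\zeta(xQ)=\sum_j\mathsf b_j(Q)x^j$. These coefficients are non-negative, $\mathsf b_j(Q)=0$ for $j>\operatorname{rank}Q$, and*
$$\mathbb E\,\mathsf b_j(PZ^\top ZP)=\frac{(m-1)!}{(m-1-j)!}\,\mathsf a_j,\qquad0\le j\le m-1.$$

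*Proof.* Let $M=I-D+D^{1/2}ww^\top D^{1/2}\succeq0$. By continuity in $M$, we may assume that it is invertible. Put $V=D^{1/2}M^{-1}D^{1/2}$. Then $\mathsf b_j(Q)=\det M\cdot e_j(Q^{1/2}VQ^{1/2})$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. This proves the first two claims.

It also shows that $\mathsf a_j=\det M\cdot e_j(PVP)$ and $\mathsf b_j(PZ^\top ZP)=\det M\cdot e_j(ZPVPZ^\top)$. By rotational invariance, we may take $PVP=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The Cauchy–Binet formula then gives
$$e_j(ZPVPZ^\top)=\sum_{|\mathcal I|=j}\det(Z_{\mathcal I}^\top Z_{\mathcal I})\prod_{i\in\mathcal I}\lambda_i,$$
where $Z_{\mathcal I}$ contains the columns indexed by $\mathcal I$. By Gram–Schmidt, each determinant is a product of independent $\chi^2_{m-1},\dots,\chi^2_{m-j}$ variables. $\square$

On $\mathcal E$, define a random integer $\mathsf j\in\{0,\dots,m-1\}$ by
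$$\mathbb P(\mathsf j=j\mid G)=\mathsf b_j(Q_G)/\mathsf d_{\tilde\zeta}(Q_G).$$
Lemmas 1 and 2 give the exact joint density of $(\tilde\zeta,\mathsf j)$ on $\mathcal E$:
$$\frac{(m-1)!}{(m-1-j)!}\ \mathsf a_j(\zeta)\ \frac{c_m\rho^{m-1}\varphi(w)}{\det N}.\tag{20}$$

**Lemma 3.** *Almost surely on $\mathcal E$, the derivative $J$ exists, $0\preceq J\preceq I$, and $\mathbb E[\mathsf j\mid G]=\mathrm{df}_\perp$.*

*Proof.* Replacing $\tilde b$ by $\tilde b+\xi$ changes the optimality equation to $\Psi_G(\zeta)=\sqrt m\,G^\top\xi$. Any solution determines the unique fitted vector $y(\xi)=\tilde b+Gu(\zeta)/\sqrt m$.

The continuous map $\Psi_G$ has an invertible derivative at $\tilde\zeta$. So, for small $\xi$, Brouwer's fixed point theorem gives a solution
$$\zeta=\tilde\zeta+\sqrt m\,\Psi_G'(\tilde\zeta)^{-1}G^\top\xi+o(\|\xi\|).$$
Consequently,
$$J=GD\,(I-D+G^\top GD)^{-1}G^\top=GD^{1/2}\big(I-D+D^{1/2}G^\top GD^{1/2}\big)^{-1}D^{1/2}G^\top,$$
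and $I-D\succeq0$ implies $0\preceq J\preceq I$. Finally, Jacobi's formula gives
$$\mathbb E[\mathsf j\mid G]=\frac{d}{dx}\log\mathsf d_{\tilde\zeta}(xQ_G)\Big|_{x=1}=\operatorname{tr}\big((I-\theta\theta^\top)J\big).\qquad\square$$

**Remark.** If $\Phi$ is polyhedral, then for almost every $\zeta$, the matrix $D$ projects onto the directions of the face whose relative interior contains $u$. Regularity makes $G$ injective on that space, and $J$ projects onto its image. This justifies the description of $\mathrm{df}$ in Section 2.1.

**Lemma 4.** *For every $\chi>0$ and every measurable $\psi\ge0$,*
$$\int_{\mathcal Z}\psi(w-\chi\bar u)\,\frac{\sum_j\mathsf a_j(\zeta)(\chi\rho)^j}{\det N}\,d\zeta\le\int_{\mathbb R^n}\psi(z)\,dz.$$

*Proof.* The map $H(\zeta)=w-\chi\bar u$ is locally Lipschitz on $\mathcal Z$. Differentiating $\nu=\langle w,u\rangle w$ gives $N\,dw=d\nu-ww^\top du$. Also, $N\,d\bar u=NP\,du/\|u\|=\rho P\,du$. Therefore
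$$N\,H'(\zeta)=-\big(I-D+(ww^\top+\chi\rho P)D\big),$$
and $|\det H'|=\mathsf d_\zeta(\chi\rho P)/\det N$. By the area formula, it remains to show that each $z$ has at most one preimage at which $H'$ exists and is invertible.

If $H(\zeta)=z$, then $u(\zeta)$ minimizes the convex function
$$\tfrac12\big(\chi\|u\|+\langle z,u\rangle\big)_+^2+\Phi(u),$$
because the gradient of the first term at $u(\zeta)$ is $\langle w,u\rangle w=\nu$. Conversely, let $u'$ be a minimizer with $\chi\|u'\|+\langle z,u'\rangle>0$, and put $w'=z+\chi u'/\|u'\|$. Then $\zeta'=u'-\langle w',u'\rangle w'$ is the unique preimage of $z$ with $u(\zeta')=u'$, and it depends continuously on $u'$.

Thus, two distinct preimages would give a segment of minimizers, and neither preimage would be isolated. This is impossible if $H'$ is invertible at one of them. $\square$

**Proof of Proposition 1.** Apply Lemma 4 with $\psi=f\varphi$, and note that $\varphi(w-\chi\bar u)=\varphi(w)e^{\chi\rho-\chi^2/2}$. Discard the terms with $j\ge m$, and divide each remaining term by the density (20). With $q=m-1-\mathsf j$, this gives
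$$\mathbb E\big[1_{\mathcal E}\,\Lambda\,f(w-\chi\bar u)\big]\le\int f\,d\gamma_n,\qquad\Lambda=\frac{\chi^{m-1}e^{-\chi^2/2}}{c_m(m-1)!}\cdot\frac{q!\,e^{\chi\rho}}{(\chi\rho)^{q}}.\tag{21}$$
The coefficients $\mathsf a_j$ have cancelled, along with all dependence on $n$.

Put $\chi=t\sqrt m$, so that $\chi\rho=tmp$ and $w-\chi\bar u=h+(1-t)\sqrt m\,\bar u$. The duplication formula gives $c_m(m-1)!=2^{(m+1)/2}\Gamma(\frac{m+1}2)$. We use Burnside's bound $\Gamma(x+\frac12)\le\sqrt{2\pi}\,(x/e)^x$ at $x=m/2$. It shows that the first factor of $\Lambda$ is at least
$$\frac{t^{m-1}e^{m(1-t^2)/2}}{2\sqrt{\pi m}}.$$

The second factor, with $q!$ read as $\Gamma(q+1)$, is log-convex in $q$. By Lemma 3, $\mathbb E[q\mid G]=m\kappa_0$. Apply Jensen's inequality, followed by the bound $\Gamma(x+1)\ge\max\{1,\sqrt{2\pi x}\}(x/e)^x$ for $x\ge0$. The conditional expectation of the second factor given $G$ is then at least
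$$\max\{1,\sqrt{2\pi m\kappa_0}\}\ t^{-m\kappa_0}\exp\big\{m\big(\mathrm{dev}+(t-1)p\big)\big\}.$$
Since $m-1-m\kappa_0=\mathrm{df}_\perp$, the product of these two bounds is the weight in Proposition 1. $\square$

## B Proof of Theorem 3

By Theorem 2, any set of $\gamma_n$-measure at most $e^{-L}$ contains $h$, on $\mathcal E$, with probability at most $\alpha$. The same holds for the pilot sketch, since $m_0<m$. We combine this with Gaussian concentration: a 1-Lipschitz function exceeds its mean by $\sqrt{2L}$ or more on a set of measure at most $e^{-L}$, and likewise for the lower tail. We keep the notation of Appendix A.1.

### B.1 Proof of part (a)

Put $\vartheta_1=\vartheta+\sqrt{2L/m}$ and $\sigma=\eta/11$. On $\mathcal E$, each of the following statements fails with probability at most $\alpha$:
$$\langle h,v-u\rangle\le\vartheta_1\sqrt m\,\max\{\|u-v\|,\vartheta\|v\|\}\quad\text{for all }u\in K,$$
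$$\langle h,\bar v\rangle\le\sqrt{2L},$$
$$\mathrm{df}_\perp\log(1+\sigma)\le L+m\sigma\big(X+\sigma(1-c)\big).$$
The first follows from (12) and concentration when $\|u-v\|\le\vartheta\|v\|$, and it extends to the rest of $K$ by convexity. The third is Markov's inequality applied to (14) with $s=-\sigma$.

Suppose all three hold. By (5) and (17),
$$\mathsf e^2\le1-ac\le(a\omega-p)+(1-ac)=\frac{\langle h,v-\tilde u\rangle}{\sqrt m\,\|\tilde u\|}\le\vartheta_1\max\{\mathsf e,\vartheta\}.$$
Hence $\mathsf e\le\vartheta_1$, and every term in this chain is at most $\vartheta_1^2$. In particular, $1-a$ and $1-c$ are at most $\vartheta_1^2$, and
$$X=\frac{\langle h,v-\tilde u\rangle}{\sqrt m\,\|\tilde u\|}+(1-a)\frac{\langle h,\bar v\rangle}{\sqrt m}\le\vartheta_1^2\big(1+\sqrt{2L/m}\big).$$

If $2L>\sigma^2m$, then $\mathrm{df}\le m<2L/\sigma^2$ and we are done. Otherwise, use $\log(1+\sigma)\ge\sigma/(1+\sigma)$ to obtain
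$$\mathrm{df}\le1+(1+\sigma)\big(L/\sigma+(1+2\sigma)m\vartheta_1^2\big).$$
The result follows from $m\vartheta_1^2\le(1+\sigma)m\vartheta^2+2(1+1/\sigma)L$, together with $(1+\sigma)^2(1+2\sigma)\le1+11\sigma$ and $L\ge1$. $\square$

### B.2 Proof of part (b)

For $\gamma\in(0,1]$, define
$$T_\gamma(z)=\sup\big\{\langle z,v-u\rangle/\|v\|:\ u\in K,\ \|u\|\le(1+\gamma)\|v\|\big\}.$$
On this set, $\|u-v\|^2\le\|u\|^2-\|v\|^2\le3\gamma\|v\|^2$, so $T_\gamma$ is $\sqrt{3\gamma}$-Lipschitz. Let $\gamma_*$ be the supremum of those $\gamma\in(0,1]$ for which
$$\gamma\sqrt m\le\mathbb E\,T_\gamma(\xi)+\sqrt{6\gamma L},\qquad\xi\sim\gamma_n.\tag{22}$$
The number $\gamma_*$ is deterministic and positive. It satisfies (22), because $T_\gamma$ is non-decreasing in $\gamma$.

*The large sketch.* Suppose $\gamma_*<\gamma\le1$, and that $\mathcal E$ holds with $\|\tilde u\|>(1+\gamma)\|v\|$. Optimality gives $\langle h,v-\tilde u\rangle\ge\sqrt m(\|\tilde u\|-\|v\|)$. By convexity of the norm, the same inequality holds at the point of the segment $[v,\tilde u]$ with norm $(1+\gamma)\|v\|$. So $T_\gamma(h)\ge\gamma\sqrt m$. Since (22) fails at $\gamma$, this has probability at most $\alpha$. Letting $\gamma\downarrow\gamma_*$, we conclude that if $\gamma_*<1$, then
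$$\mathbb P\big(\mathcal E,\ \|\tilde u\|>(1+\gamma_*)\|v\|\big)\le\alpha.\tag{23}$$

*The pilot sketch.* Use the subscript 0 for quantities associated with the pilot, and suppose that it has finite output. Its optimality condition is
$$\big\langle h_0+\sqrt{m_0}\,\tilde u_0/\|\tilde u_0\|,\ u-\tilde u_0\big\rangle\ge0\qquad\text{for all }u\in K.$$
Together with $\|\tilde u_0\|\ge\|v\|$, this gives
$$\frac{\langle h_0,v-u\rangle}{\sqrt{m_0}}\le\omega_0\|v\|-p_0\|\tilde u_0\|-c_0\|v\|+\|u\|\le X_0\|v\|+\|u\|-\|v\|.$$
Hence $T_{\gamma_*}(h_0)\le\sqrt{m_0}\,(X_0+\gamma_*)$.

On the event of Theorem 1, the bounds (15) and (18) give $X_0\le\delta_0+s_0(1-c_0)\le\delta_0/(1-s_0)$. Outside a further event of probability $\alpha$, we have $\mathbb E\,T_{\gamma_*}(\xi)\le T_{\gamma_*}(h_0)+\sqrt{6\gamma_*L}$. Substituting these bounds into (22) yields
$$\gamma_*\big(\sqrt m-\sqrt{m_0}\big)\le\frac{\delta_0\sqrt{m_0}}{1-s_0}+\sqrt{24\gamma_*L}.$$
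Solving for $\sqrt{\gamma_*}$ shows that $\gamma_*\le\tilde\gamma_m$ with probability at least $1-2\alpha$. Combining this with (23) completes the proof. $\square$
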